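# SHARP VARIANCE BOUNDS FOR TWO-DIVERGENCE ESTIMATORS IN A GLOBALLY MISSPECIFIED GAUSSIAN MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponentially tilted Hellinger distance (ETHD) estimator of Antoine and Dovonon (2018) uses one divergence to compute nonnegative implied probabilities and another to select the parameter. We ask how far its precision under global misspecification can be improved by changing the two divergences. We consider linear moment conditions with Gaussian data, convex criteria, and unbounded weight functions, subject to smoothness and growth conditions. Let $J$ be the population overidentification criterion. The asymptotic variance of ETHD exceeds the efficiency bound of the correctly specified model by a factor asymptotic to $J^2e^{J}$. For every criterion combined with exponential tilting, the factor is at least $e^{(1-o(1))J}$ along some sequence $J\to\infty$. For every pair of divergences in the class, it is at least $e^{(1/2-o(1))J}$ along some such sequence. Both exponents are attained, the second by an estimator that equals the minimum Hellinger distance estimator with probability approaching one under local misspecification with bounded moments. If the pair may depend on $J$, the smallest factor is $\exp\{(1+o(1))(32J)^{1/3}\}$.

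**Keywords:** moment condition models; global misspecification; implied probabilities; exponential tilting; Hellinger distance; variance lower bound.

## 1. Introduction

Overidentified models are often used even when their restrictions are rejected. An estimator is then called robust to global misspecification if it remains $\sqrt n$-consistent and asymptotically normal around a pseudo-true value. This requirement ensures that the asymptotic variance is finite, but it leaves open how large that variance is.

Hall and Inoue (2003) develop the asymptotic theory of the generalized method of moments (GMM) in this setting, and Kang (2026) studies its efficiency. For estimators that reweight the sample, Schennach (2007) points out the fragility of empirical likelihood (EL). Building on Jing and Wood (1996) and Corcoran (1998), she inserts the weights of exponential tilting (ET) into the EL criterion, which gives the ETEL estimator. Kitamura, Otsu and Evdokimov (2013, KOE hereafter) show that the minimum Hellinger distance (HD) estimator is minimax under local misspecification. Antoine and Dovonon (2018, AD hereafter) insert the ET weights into the Hellinger criterion. Their ETHD estimator keeps the local optimality of HD and is also robust to global misspecification.

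Other choices have been examined. Camponovo and Otsu (2014) study Bartlett correction in a family indexed by two power divergences. Ragusa (2011) finds single divergences that are higher-order efficient and well behaved under misspecification, and Broniatowski and Keziou (2012) derive limit distributions for general divergences. In the calibration literature, Zubizarreta (2015) chooses nonnegative weights of minimum variance. To our knowledge, there is no lower bound on the variance that a combination of two divergences can achieve under misspecification.

AD motivate their use of ET by a tension, within the Cressie-Read family, between nonnegative implied probabilities and global robustness. In this paper, we measure the cost of nonnegativity over a much larger class. The weight function may be any smooth, nonnegative, nondecreasing and unbounded function, and the criterion may be any convex one, subject to the regularity conditions of Assumption 1. We work with linear moment conditions and Gaussian data. All exponential moments then exist, so that heavy tails play no role. Moreover, all the estimators share one pseudo-true value, so that their variances can be compared. Each variance is a multiple $V(J)$ of the usual efficiency bound, where $J$ is the population overidentification criterion.

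The continuously updated GMM estimator (CUE), whose implied probabilities may be negative, has $V(J)=1+J$. We find that ETHD has $V(J)\sim J^2e^J$. Our main result is that every estimator in the class satisfies
$$\limsup_{J\to\infty}J^{-1}\log V(J)\ \ge\ 1/2,$$
and that the bound rises to $1$ if the weights are those of ET. The exponent $1/2$ is attained by a simple modification of HD that retains its local robustness. On the exponential scale, the variance factor of ETHD can therefore be reduced to its square root, and no fixed pair of divergences in the class does better for all large $J$. We also solve the problem in which the pair is tuned to a single value of $J$. The logarithm of the optimal factor is then asymptotic to $(32J)^{1/3}$.

Section 2 defines the estimators and derives their variance. Section 3 states the lower bound, and Section 4 gives an estimator that attains it. Section 5 treats tuned divergences, and Section 6 concludes. Proofs are in Appendices A to D.

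## 2. Two-divergence estimators under global misspecification

**2.1. Definition of the estimators.** Let $X_1,\dots,X_n$ be i.i.d., and let $P_n$ denote the sample average. The model is $E\,g(X,\theta)=0$, where $g$ takes values in $\mathbb R^m$ and $\theta$ lies in a compact set $\Theta\subset\mathbb R^p$.

Minimizing an *inner* divergence under the moment restrictions leads to implied probabilities of the form
$$n\hat\pi_i(\theta)=w\big(\hat\eta+\hat\lambda'g(X_i,\theta)\big),\qquad \sum_i\hat\pi_i(\theta)=1,\qquad \sum_i\hat\pi_i(\theta)g(X_i,\theta)=0. \tag{1}$$
Here $w$ is the derivative of the convex conjugate of the inner divergence, and we take it as primitive. An *outer* divergence $\psi$ then defines
$$\hat\theta=\arg\min_{\theta\in\Theta}\ \frac1n\sum_{i=1}^n\psi\big(n\hat\pi_i(\theta)\big). \tag{2}$$
The criterion is set to $+\infty$ where (1) has no solution.

**Assumption 1.**

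*(i) $w:\mathbb R\to[0,\infty)$ is nondecreasing and unbounded, with $w(0)=1$ and $w'(0)>0$.*

*(ii) $\psi$ is convex, finite on $(0,\infty)$ and on the range of $w$, and not affine on that range.*

*(iii) $w$ and $\Psi=\psi\circ w$ are twice continuously differentiable. These functions and their first two derivatives are $O(e^{\epsilon t^2})$ as $|t|\to\infty$, for every $\epsilon>0$.*

With $w(t)=e^t$, the choices $\psi(x)=x\log x$, $-\log x$ and $-2\sqrt x$ give ET, ETEL and ETHD. The weight functions of EL and HD have a pole and are excluded. So are bounded weight functions, which cannot meet the population constraints in the model below when $J$ is large.

**2.2. Asymptotic distribution in the Gaussian model.**

**Assumption 2.** *$X\sim N(\mu,\Omega)$ with $\Omega$ nonsingular, and $g(x,\theta)=x-G\theta$, where $G$ has rank $p<m$. The function $(\mu-G\theta)'\Omega^{-1}(\mu-G\theta)$ has minimum $J>0$ over $\mathbb R^p$, attained at $\theta^*\in\operatorname{int}\Theta$.*

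Let $\Sigma=(G'\Omega^{-1}G)^{-1}$. Throughout, $Z$ is standard normal, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. For $s>0$, define $\xi_s$, $t_s$ and $\delta_s$ by
$$t_s=\xi_s+sZ,\qquad E\,w(t_s)=1,\qquad \delta_s=E[Z\,w(t_s)].$$
Let $\ell_s(t)=a_s+b_st$ be the affine function that solves the normal equations
$$E\big[(\Psi'-\ell_sw')(t_s)\big]=E\big[Z\,(\Psi'-\ell_sw')(t_s)\big]=0. \tag{3}$$
Lemma A.1 shows that $s\mapsto\delta_s$ is an increasing bijection of $(0,\infty)$ and that $b_s>0$. Set
$$k_s=w-\frac{\Psi'-\ell_sw'}{b_s}=\frac{(\ell_sw-\Psi)'}{b_s}. \tag{4}$$

**Theorem 2.1.** *(Asymptotic variance) Under Assumptions 1 and 2,*
$$\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}N\big(0,V(J)\Sigma\big),\qquad V(J)=E\,k_s(t_s)^2\quad\text{where }\delta_s=\sqrt J.$$

The equations (3) are equivalent to
$$E\,k_s(t_s)=1,\qquad E[Z\,k_s(t_s)]=\delta_s. \tag{5}$$
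Hence $V(J)\ge1+J$. The right side is the factor for CUE, which in this model is generalized least squares with the sample covariance matrix.

**Corollary 2.2.** *(Exponentially tilted estimators) Under Assumption 2,*
$$V_{ET}(J)=e^J,\qquad V_{ETEL}(J)=1+J(1+J)e^J,$$
$$V_{ETHD}(J)=(J^2-J+1)e^J+(2J-4)e^{J/2}+4e^{J/4}.$$

| $J$ | CUE | ET | ETHD | ETEL |
|---|---|---|---|---|
| 0.25 | 1.25 | 1.28 | 1.34 | 1.40 |
| 1 | 2 | 2.72 | 4.56 | 6.44 |
| 2 | 3 | 7.39 | 28.8 | 45.3 |
| 4 | 5 | 54.6 | 750 | 1093 |

TABLE 1. The factor $V(J)$, computed from the formulas above.

## 3. A lower bound for every pair of divergences

When the two divergences coincide, $\Psi'(t)=tw'(t)$ and $k_s=w$. A familiar argument then applies. By Jensen's inequality and the entropy inequality,
$$V(J)=E\,w^2\ge\exp(E[w\log w])\ge e^{J/2}.$$

This argument fails when the divergences differ. The variance is then governed by $k_s$, which can be negative although the implied probabilities are not. This happens for ETHD and ETEL when $J$ is large. A suitable outer divergence might therefore cancel the large values of $w$. The next result shows that no fixed pair can lower the exponent in this way for all large $J$.

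**Theorem 3.1.** *(Exponential lower bound) Let $(w,\psi)$ satisfy Assumption 1, and let $V$ be its variance factor in the Gaussian model. Then:*

*(i) $\displaystyle\limsup_{J\to\infty}J^{-1}\log V(J)\ge1/2$.*

*(ii) If $w(t)=e^t$, then $\displaystyle\limsup_{J\to\infty}J^{-1}\log V(J)\ge1$.*

By Corollary 2.2, part (ii) is sharp. It shows that the exponent of ETHD is due to its tilting step, and cannot be lowered by replacing the Hellinger criterion.

The proof compares different degrees of misspecification. If $V$ were small over a range of $s$, the coefficients of $\ell_s$ would have to be almost constant, and $k_s$ would be almost a fixed function. Equations (5) then say that the heat extensions of this function and of $w$ have nearly the same value and slope along a curve. A Green identity forces the function to carry mass in the right tail, as $w$ does. This mass makes the variance large.

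**Remark 1.** The proofs of Theorems 2.1 and 3.1 use convexity of $\psi$ only to obtain $b_s>0$. By Lemma A.1, this inequality says that the population criterion has a positive derivative in the degree of misspecification. Both theorems hold for nonconvex $\psi$ with this property.

**Remark 2.** The variance is computed as $n\to\infty$ with $J$ fixed. The bounds concern estimators defined by (2). They do not apply to a procedure that computes CUE first and attaches nonnegative weights afterwards.

## 4. The spliced Hellinger distance estimator

The weight function of HD is $(1-t/2)^{-2}$. We keep it for $t\le1$ and remove its pole. Let $w_0$ be the twice continuously differentiable function with
$$w_0(t)=(1-t/2)^{-2}\quad(t\le1),\qquad w_0''(t)=24(2-t)_+\quad(t\ge1),$$
and let $\psi_0(x)=\int_1^xw_0^{-1}(y)\,dy$. Since $w_0(1)=4$ and $w_0(t)\le(1-t/2)^{-2}$ on $[1,2)$,
$$\psi_0(x)\ge2(\sqrt x-1)^2\quad\text{for }x\ge0,\qquad\text{with equality for }x\le4. \tag{6}$$

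The spliced Hellinger distance (SHD) estimator minimizes $\sum_i\psi_0(n\pi_i)$ over $\theta\in\Theta$ and probability vectors $\pi$ with $\sum_i\pi_ig(X_i,\theta)=0$. Modifying a criterion away from the uniform weights is an established device; see Owen (2001) and Ragusa (2011). Its role here is to attain the bound.

**4.1. SHD under global misspecification.**

**Theorem 4.1.** *(Attainment of the bound) The pair $(w_0,\psi_0)$ satisfies Assumption 1. Under Assumption 2, the conclusion of Theorem 2.1 holds for SHD, and*
$$V_{SHD}(J)\sim\sqrt{8\pi J}\;e^{J/2-2}\qquad(J\to\infty).$$

**4.2. SHD under local misspecification.** We now allow a general moment function and a correctly specified distribution $P_*$.

**Assumption 3.** *(i) $g(x,\cdot)$ is continuous on $\Theta$ for every $x$, and $E_{P_*}g(X,\theta^*)=0$ for some $\theta^*\in\Theta$. (ii) $E_{P_*}\sup_\theta\|g(X,\theta)\|^\alpha<\infty$ for some $\alpha>2$. (iii) $\operatorname{Var}_{P_*}g(X,\theta)$ is nonsingular for every $\theta\in\Theta$.*

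These conditions are contained in Assumption 3 of AD. With $H$ the Hellinger distance and $r,D>0$, let
$$\mathcal Q_n=\Big\{Q:\ H(Q,P_*)\le r/\sqrt n,\ \ E_Q\sup_\theta\|g(X,\theta)\|^\alpha\le D\Big\}.$$

**Theorem 4.2.** *(Local equivalence with HD) Under Assumption 3, the SHD and HD problems have the same set of solutions with $Q^{\otimes n}$-probability tending to one, uniformly over $Q\in\mathcal Q_n$.*

With a common rule for breaking ties, the risks of SHD and HD under any bounded loss thus differ by $o(1)$, uniformly over $\mathcal Q_n$. The optimality of HD in Theorems 3.2 and 3.3 of KOE concerns truncated losses over these neighborhoods, as does that of ETHD in Theorems 4.2 and 4.3 of AD. Under the assumptions of KOE, SHD therefore has the same minimax property. It is also efficient under correct specification.

## 5. Divergences tuned to the degree of misspecification

Theorem 3.1 fixes the pair and lets $J$ vary. We now fix $J$ and let the pair vary. Let $V_*(J)$ be the infimum of $V(J)$ over all pairs that satisfy Assumption 1.

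**Theorem 5.1.** *(Optimal variance at a given $J$) In the Gaussian model, for every $J>0$,*
$$V_*(J)\ge\exp\Big\{\tfrac12\big((256J)^{1/6}-17\big)_+^2\Big\}.$$
*Moreover, $\log V_*(J)\sim(32J)^{1/3}$ as $J\to\infty$.*

The cancellation discussed in Section 3 is therefore possible at a given large $J$, where two divergences can do far better than one. This is why Theorem 3.1 cannot be proved one value of $J$ at a time. Even with $J$ known, however, the factor exceeds every power of $J$ in the limit. The pairs constructed in the proof depend on $J$ and serve to establish sharpness; we do not propose them for applications.

## 6. Conclusion

In the linear Gaussian model, the variance factor of ETHD grows like $J^2e^J$. Within the class of Assumption 1, changing its criterion cannot lower the exponent for all large $J$. Changing its weights can halve the exponent while preserving efficiency and local minimax robustness, and no fixed pair can do more. A variance factor that is polynomial in $J$ requires leaving this class, for instance by allowing negative implied probabilities.

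## Appendix A. Proofs of the results in Section 2

Inside expectations, functions of $t$ are evaluated at $t_s$ unless stated otherwise. Assumption 1(iii) justifies differentiation under the integral sign and Gaussian integration by parts. Write $w_-=\lim_{t\to-\infty}w(t)$, so that $w_-<1$.

**Lemma A.1.** *Under Assumption 1, let $c_s=-d\xi_s/ds$ and define $\Gamma$ by $\Gamma(\delta_s)=E\,\Psi$. Then:*

*(i) $c_s=E[Zw']/E[w']=(E[Z^2w]-1)/\delta_s$.*

*(ii) $E[wF(Z)]$ is nondecreasing in $s$ for every nondecreasing $F$ with $F(z)=O(e^{z^2/4})$.*

*(iii) $s\mapsto\delta_s$ is an increasing bijection of $(0,\infty)$, with $\delta_s'=E[w'(Z-c_s)^2]$. Also, $\xi_s/s\to-\infty$ as $s\to\infty$.*

*(iv) $\Gamma'(\delta_s)=sb_s>0$.*

**Proof of Lemma A.1:** The function $\xi\mapsto E\,w(\xi+sZ)$ has a positive derivative and ranges over $(w_-,\infty)$. Thus $\xi_s$ is well defined and smooth. Implicit differentiation and integration by parts give (i). Next,
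$$\frac{d}{ds}E[wF(Z)]=E\big[w'(Z-c_s)\{F(Z)-F(c_s)\}\big]\ge0,$$
which gives (ii) and the formula for $\delta_s'>0$.

As $s\to0$, we have $\xi_s\to0$ and $\delta_s\to0$. If $\xi_s\ge-Ks$ along a sequence $s\to\infty$, then $1=E\,w\ge w(s)\bar\Phi(K+1)\to\infty$, which is impossible. Hence $\xi_s/s\to-\infty$. For each $K>0$,
$$\delta_s\ge K\{1-w(\xi_s+Ks)\}-w(\xi_s)\longrightarrow K(1-w_-)-w_-,$$
so $\delta_s\to\infty$.

By (3), $\frac d{ds}E\,\Psi=E[\ell_sw'(Z-c_s)]=sb_s\delta_s'$. Finally, $\Psi'=\psi'(w)w'$ where $w'>0$, and $\Psi'=0$ elsewhere. So $b_s$ is the slope in the $w'$-weighted regression of $\psi'(w(t_s))$ on $t_s$. The regressand is nondecreasing in $t_s$ and not constant, which gives $b_s>0$. □

**Proof of Theorem 2.1:** The estimator is invariant to nonsingular linear transformations of $g$ and equivariant under affine changes of parameter. We may therefore take $g=(Y-\theta,W)$, where $(Y,W)$ is Gaussian with identity covariance, $EY=0$ and $EW=(-\sqrt J,0,\dots,0)'$. Then $\theta^*=0$ and $\Sigma=I$. Let $\tilde g=(1,g')'$ and $\beta=(\eta,\lambda')'$.

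*Consistency.* For a given $\theta$, let $d=-Eg$, so that $\|d\|^2=J+\|\theta\|^2$. Take $Z=d'(g+d)/\|d\|$, and choose $s$ with $\delta_s=\|d\|$. Then $t_s=\beta(\theta)'\tilde g$ for a continuous function $\beta(\theta)$, which solves the population version of (1).

The equations (1) are the first-order conditions of the convex function $\beta\mapsto P_n\int_0^{\beta'\tilde g}w(t)\,dt-\eta$. Its population Hessian $E[w'\tilde g\tilde g']$ is positive definite at $\beta(\theta)$. By convexity and the uniform law of large numbers, $\hat\beta(\theta)$ exists and is unique for all $\theta$ with probability approaching one, and it converges uniformly to $\beta(\theta)$. The criterion (2) then converges uniformly to $\Gamma(\sqrt{J+\|\theta\|^2})$. By Lemma A.1(iv), $\hat\theta\xrightarrow{P}0$.

*First-order condition.* At $(\hat\theta,\hat\beta)$, let $\hat v=(\hat v_0,\hat v_Y,\hat v_W)$ solve $P_n[\{\Psi'-(v'\tilde g)w'\}\tilde g]=0$. By (1), $\hat v'P_n[w\tilde g]$ is constant along $\hat\beta(\theta)$. After subtracting it from the criterion, the partial derivative in $\beta$ vanishes at $\hat\theta$, and the partial derivative in $\theta$ is $\hat v_Y$. Hence $\hat v_Y=0$, and $(\hat\theta,\hat\beta,\hat v_0,\hat v_W)$ solves the exactly identified system
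$$P_n[w\tilde g]=(1,0')',\qquad P_n\big[\{\Psi'-(v_0+v_W'W)w'\}\tilde g\big]=0,$$
with functions evaluated at $\beta'\tilde g$.

*Linearization.* At the probability limit, $\lambda_Y=0$, $\beta'\tilde g=t_s$ and $v_0+v_W'W=\ell_s(t_s)$, where $Z=W_1+\sqrt J$ and $\delta_s=\sqrt J$. Since $Y$ is centered and independent of $W$, the Jacobian splits into two blocks.

The block for the equations associated with $(1,W)$ is block triangular, with diagonal blocks equal to plus or minus the $w'$-weighted second moment matrix of $(1,W)$. It is nonsingular. For the other block, integration by parts and (3) give $E[\Psi''-\ell_sw'']=b_sE\,w'>0$. It is also nonsingular, and the usual mean-value expansion yields
$$P_n[wY]-\hat\theta+E[w']\hat\lambda_Y=o_P(n^{-1/2}),$$
$$P_n[(\Psi'-\ell_sw')Y]+b_sE[w']\hat\lambda_Y=o_P(n^{-1/2}).$$
Thus $\hat\theta=P_n[k_s(t_s)Y]+o_P(n^{-1/2})$, and the central limit theorem concludes. □

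**Proof of Corollary 2.2:** For $w=e^t$, we have $\xi_s=-s^2/2$ and $\delta_s=s=\sqrt J$. For ET, ETEL and ETHD, the function $k_s(t_s)$ equals, respectively,
$$w,\qquad 1+s(Z-s)w,\qquad 2e^{J/8}\sqrt w+\{s(Z-s)-1\}w.$$
Indeed, each has the form (4) for some affine function, and each satisfies (5). The second moments follow from $E[w^qF(Z)]=e^{q(q-1)J/2}E\,F(Z+qs)$. □

## Appendix B. Proof of Theorem 3.1

Write $V_s=V(\delta_s^2)$. Suppose, for a contradiction, that
$$V_s\le e^{\gamma\delta_s^2}\quad\text{for all large }s, \tag{B.1}$$
where $0<\gamma<1/2$ in case (i), and $0<\gamma<1$ in case (ii).

All values of $s$ below are large. In particular, $\delta_s\ge2$ and $w(t_s)\le1$ on $\{Z\le0\}$. Let $f_s$ be the density of $t_s$, let $\|\cdot\|_s$ be the norm of $L^2(f_s)$, and put
$$z_s(t)=(t-\xi_s)/s,\qquad A_s=(E[wZ_+^2])^{1/2}.$$
By Lemma A.1 and Jensen's inequality, $A_s$ is nondecreasing, and
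$$A_s\ge\delta_s,\qquad A_s-1\le c_s\le A_s^2,\qquad \partial_sz_s(t)=\{c_s-z_s(t)\}/s. \tag{B.2}$$

**Step 1: A measure of the size of the weights.** In case (i), fix $\vartheta\in(\gamma/2,1/4)$ and let $N_s=E[we^{\vartheta Z_+^2}]$. Jensen's inequality gives $N_s\ge e^{\vartheta A_s^2}$. In case (ii), fix $\vartheta\in(\gamma/2,1/2)$ and let $N_s=e^{\vartheta s^2}$. In both cases, $N_s$ is nondecreasing and $N_s\ge e^{\vartheta\delta_s^2}$.

Fix $\kappa>0$ with $\gamma/(2\vartheta)<1-2\kappa$. We write $N_s^{o(1)}$ for a quantity that is $O(N_s^\epsilon)$ for every $\epsilon>0$.

We have $E[w|Z|^3]=N_s^{o(1)}$. This is clear in case (ii). In case (i), it follows from $(E[wZ_+^3])^q\le E[wZ_+^{3q}]\le C_qN_s$ for every $q\ge1$. Since $E[sw'Z^2]=E[w(Z^3-2Z)]$, it follows that
$$\delta_s,\quad c_s,\quad s\delta_s',\quad E[sw'(1+Z^2)]\qquad\text{are all }N_s^{o(1)}. \tag{B.3}$$

For an affine function $\ell$, let $|\ell|_s=|\ell(\xi_s)|+s|\ell'|$. We claim that
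$$N_s|\ell|_s\le Cs\,\|(\ell w)'\|_s. \tag{B.4}$$
By homogeneity, take $\ell(t_s)=u+vZ$ with $|u|+|v|=1$. We first show that $\|\ell w\|_s\ge N_s/C$. In case (ii), this follows from $\|\ell w\|_s^2=e^{s^2}\{(u+2sv)^2+v^2\}$.

In case (i), we use the inequality
$$E\,F(Z)\le C\,E\big[|u+vZ|(1+Z^2)F(Z)\big],$$
valid for every nonnegative nondecreasing $F$. It is trivial if $v=0$. Otherwise, let $z_0=-u/v$, so that $|v|=1/(1+|z_0|)$, and let $I=[z_0-|v|,z_0+|v|]$. Outside $I$, we have $|u+vz|(1+z^2)\ge1/8$, as is seen by distinguishing whether $|z-z_0|$ exceeds $(1+|z_0|)/2$. Translating $I$ to the right by $2|v|$ does not decrease $F$ and changes $\phi$ by a bounded factor. This proves the inequality. Apply it to $F(z)=w(\xi_s+sz)e^{\vartheta z_+^2}$. Since $\vartheta<1/4$, the Cauchy-Schwarz inequality gives $N_s\le C\|\ell w\|_s$.

The Gaussian Poincaré inequality, $\operatorname{Var}F(Z)\le E\,F'(Z)^2$, now yields
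$$s^2\|(\ell w)'\|_s^2\ge\|\ell w\|_s^2-(1+\delta_s)^2.$$
Together with (B.3), this proves (B.4).

**Step 2: The coefficients $\ell_s$ are almost constant.** Fix $\rho\in(0,1)$, to be chosen in Step 4. Let $S\to\infty$ and put $\sigma=\rho S$. Constants may depend on $\rho$, but not on $S$ or on $s\in[\sigma,S]$.

Given $s\in[\sigma,S)$, choose a grid $s=s_0<\dots<s_K=S$ such that
$$\int_{s_{j-1}}^{s_j}\big(c_x^2/x+\delta_x'\big)\,dx$$
equals one for $j<K$ and is at most one for $j=K$. We abbreviate the index $s_j$ to $j$. Then $\delta_j\le\delta_{j-1}+1$ and $s_j\le es_{j-1}$. The Cauchy-Schwarz inequality gives $(\xi_j-\xi_{j-1})^2\le(s_j^2-s_{j-1}^2)/2$, so
$$\frac{f_{j-1}}{f_j}\le\frac{s_j}{s_{j-1}}\exp\frac{(\xi_j-\xi_{j-1})^2}{2(s_j^2-s_{j-1}^2)}\le e^{5/4}.$$
By monotonicity of $N$ and (B.3), for each $q>0$,
$$\sum_{j=0}^KN_j^{-q}\le2N_s^{-q}+\int_s^SN_x^{-q}(c_x^2+x\delta_x')\frac{dx}x\le N_s^{-q+o(1)}. \tag{B.5}$$

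The outer divergence cancels when we take differences in (4):
$$\{(\ell_j-\ell_{j-1})w\}'=b_jk_j-b_{j-1}k_{j-1}.$$
By (B.1) and the bound on $f_{j-1}/f_j$, the norm $\|\cdot\|_{j-1}$ of the right side is at most $C(b_j+b_{j-1})e^{\gamma(\delta_{j-1}+1)^2/2}$. Hence (B.4) gives
$$|\ell_j-\ell_{j-1}|_{j-1}\le Cs_{j-1}(b_j+b_{j-1})N_{j-1}^{-2\kappa}.$$
In particular, $\sum_j|b_j-b_{j-1}|/(b_j+b_{j-1})\to0$ by (B.5). So $b_j\le2b_S$ for all $j$ when $S$ is large.

For $s\le x\le S$, we have $|\ell|_s\le(1+\sup_{[s,x]}c)\,|\ell|_x\le N_x^{o(1)}|\ell|_x$. Summing the increments and using (B.5) again, we obtain, for large $S$ and all $s\in[\sigma,S]$,
$$|\ell_S-\ell_s|_s\le s\,b_SN_s^{-\kappa}. \tag{B.6}$$
Since $b_Sk_S=b_sk_s+\{(\ell_S-\ell_s)w\}'$, this implies
$$|k_S|\le2|k_s|+N_s^{-\kappa}R_s,\qquad R_s=w+(1+|z_s|)\,sw'. \tag{B.7}$$
By (B.3), $\int R_sf_s=N_s^{o(1)}$.

**Step 3: The function $k_S$ has mass in the right tail.** For $s\in[\sigma,S)$, define
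$$r_s=\sqrt{1-s^2/S^2},\qquad y_s=\frac{\xi_s-\xi_S}{Sr_s},\qquad \zeta_s=r_sz_s-\frac sSy_s,\qquad \Pi_s=\Phi(\zeta_s).$$
Direct calculation gives
$$f_S\,\phi(\zeta_s)=\frac sS\phi(y_s)f_s,\qquad \frac sS\,\partial_s\zeta_s=-\frac{z_s}{Sr_s}-y_s',\qquad y_s'=-\frac{c_s}{Sr_s}+\frac{sy_s}{S^2r_s^2}.$$
Therefore
$$f_S\,\partial_s\Pi_s=-f_s\,\phi(y_s)\Big\{\frac{z_s}{Sr_s}+y_s'\Big\}.$$
The factor in braces is affine in $t$, which allows us to use the normal equations.

For $i=0,1$, let $e_i(s)=\int(k_S-w)z_s^if_s$. By (3),
$$e_i(s)=b_S^{-1}\int(\ell_S-\ell_s)w'z_s^if_s.$$
Thus $|e_i(s)|\le N_s^{-\kappa/2}$ by (B.6) and (B.3). Since $\Pi_s\to1/2$ as $s\uparrow S$ and $\int(k_S-w)f_S=0$,
$$\int(k_S-w)\Pi_\sigma f_S=\int_\sigma^S\phi(y_s)\Big\{\frac{e_1(s)}{Sr_s}+e_0(s)y_s'\Big\}ds.$$
Because $y_s\ge0$, we have $|y_s'|\le y_s'+2c_s/(Sr_s)$. The absolute value of the last integral is thus at most
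$$\int_\sigma^SN_s^{-\kappa/2}(1+2c_s)\frac{ds}{Sr_s}+\int_\sigma^SN_s^{-\kappa/2}\,d\Phi(y_s).$$
The first term tends to zero by (B.3) and $\int_0^S ds/(Sr_s)=\pi/2$. The second is at most $N_\sigma^{-\kappa/2}$ by the second mean value theorem. Hence $\int(k_S-w)\Pi_\sigma f_S\to0$.

Let $B\sim N(\xi_S,S^2-\sigma^2)$ be independent of $Z$. Then $B+\sigma Z$ has density $f_S$, and
$$\Pi_\sigma(t)=P(B>\xi_\sigma\mid B+\sigma Z=t).$$
The function $U(x)=E\,w(x+\sigma Z)$ is nondecreasing, with $U(\xi_\sigma)=1$. Therefore
$$\int w(1-\Pi_\sigma)f_S=E[U(B)1\{B\le\xi_\sigma\}]\le U(\xi_\sigma-\sigma)+\bar\Phi(y_\sigma-\rho/r_\sigma).$$
By (B.2), $y_\sigma\ge(1-\rho)(A_\sigma-1)\to\infty$. For each $x>0$,
$$U(\xi_\sigma-\sigma)=E[w(t_\sigma)e^{-Z-1/2}]\le w(\xi_\sigma+x\sigma)+e^{-x}\longrightarrow w_-+e^{-x}.$$
Letting $x\to\infty$, we conclude that
$$\liminf_{S\to\infty}\int k_S\Pi_\sigma f_S\ge1-w_->0. \tag{B.8}$$

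**Step 4: The contradiction.** We show that $\int|k_S|\Pi_\sigma f_S\to0$.

The density of $B$ is decreasing on $(\xi_\sigma,\infty)$, so $\Pi_\sigma f_S\le\phi(y_\sigma)\Phi(z_\sigma)/(Sr_\sigma)$. Let $L\ge1$. On $\{z_\sigma\le L\}$, the function $\Pi_\sigma f_S$ is then at most $Ce^{(L^2-y_\sigma^2)/2}f_\sigma$, and its integral over that set is at most $CLe^{-y_\sigma^2/2}$. By (B.7) and the Cauchy-Schwarz inequality,
$$\int_{z_\sigma\le L}|k_S|\Pi_\sigma f_S\le C\sqrt L\,e^{\gamma\delta_\sigma^2/2+L^2/4-y_\sigma^2/2}+N_\sigma^{-\kappa+o(1)}e^{(L^2-y_\sigma^2)/2}. \tag{B.9}$$

*Case (i).* Choose $\rho<\kappa\vartheta$ with $(1-\rho)^2>\gamma+1/2$, and take $L=A_\sigma$. Both terms in (B.9) tend to zero, because $y_\sigma\ge(1-\rho)(A_\sigma-1)$ and $N_\sigma\ge e^{\vartheta A_\sigma^2}$.

For $t$ with $z_\sigma(t)>A_\sigma$, let $s(t)$ be the largest $s\in[\sigma,S]$ such that $z_s(t)\ge A_s-1$. Use the grid of Step 2 starting at $\sigma$, and let $T_j$ be the set of such $t$ with $s(t)\in(s_{j-1},s_j]$. By (B.2), $z_s(t)$ is nondecreasing in $s$ on $[s(t),S]$. On $T_j$, we therefore have $z_S\ge z_j\ge A_{j-1}-1\ge0$, and hence $f_S\le f_j$. By (B.7),
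$$\int_{T_j}|k_S|f_S\le2\exp\Big\{\frac{\gamma(A_{j-1}+1)^2}2-\frac{(A_{j-1}-1)^2}4\Big\}+N_j^{-\kappa+o(1)}.$$
The second terms sum to $o(1)$ by (B.5). Since $\gamma<1/2$, the first term is at most $e^{-qA_{j-1}^2}$ for some $q>0$. By the definition of the grid and (B.2),
$$\sum_{j=0}^{K-1}e^{-qA_j^2}\le e^{-qA_\sigma^2}+\log(1/\rho)\sup_{x\ge A_\sigma}x^4e^{-qx^2}+\int_{\delta_\sigma}^\infty e^{-qx^2}dx\longrightarrow0.$$
This contradicts (B.8).

*Case (ii).* Here $\xi_s=-s^2/2$, $\delta_s=s$ and $y_\sigma=Sr_\sigma/2$. Take $\rho=1/5$ and $L=2\sigma$. Then (B.9) tends to zero, which covers $t\le3\sigma^2/2$. The range $t>3S^2/2$ contributes at most $\{V_S\bar\Phi(2S)\}^{1/2}\to0$.

Cover the remaining range by at most $2S^2$ intervals $I_s=[3s^2/2,\,3s^2/2+1]$ with $s\in[\sigma,S]$. On $I_s$, we have $f_S(t)\le e^{-t}/S$ and $f_s(t)\ge e^{-2s^2}/(Cs)$. Thus $\int_{I_s}f_S^2/f_s\le Ce^{-s^2}$, and $R_sf_S\le Cs$ on $I_s$. By (B.7),
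$$\int_{I_s}|k_S|f_S\le Ce^{-(1-\gamma)s^2/2}+Cs\,e^{-\kappa\vartheta s^2}.$$
Since $s\ge S/5$, these bounds sum to $o(1)$. This again contradicts (B.8). □

## Appendix C. Proofs of the results in Section 4

**Proof of Theorem 4.1:** The function $\psi_0$ is strictly convex, and $\Psi'(t)=tw_0'(t)$. So Assumption 1 holds, $\ell_s(t)=t$ and $k_s=w_0$. By convexity, any solution of (1) solves the SHD problem at the given $\theta$. The proof of Theorem 2.1 therefore applies to SHD.

Write $w_0(t)=20t_++R(t)$, where $R$ is bounded and $0\le R(t)\le4/t^2$ for $t<0$. Let $x=-\xi_s/s\to\infty$, so that $t_s=s(Z-x)$, and let
$$I_j=E(Z-x)_+^j\sim j!\,\phi(x)x^{-j-1}.$$
Since $E\,R\to0$, the constraint $E\,w_0=1$ gives $20sI_1\to1$. In particular, $s$ grows faster than any power of $x$. Splitting at $Z=x/2$ then gives $E|R\cdot(Z-x)|=o(1/x)$. Hence
$$\delta_s-x=20sI_2+o(1/x)=\frac{2+o(1)}x,\qquad E\,w_0^2=400s^2I_2+O(1)\sim\frac{2x}{\phi(x)}.$$
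The first relation gives $x^2=J-4+o(1)$, and the result follows from the second. □

**Proof of Theorem 4.2:** It suffices to argue under an arbitrary sequence $Q_n\in\mathcal Q_n$. The moment bound gives $\max_i\sup_\theta\|g(X_i,\theta)\|=o_P(\sqrt n)$. The Hellinger bound and the Cauchy-Schwarz inequality give $E_{Q_n}g(X,\theta^*)=O(n^{-1/2})$.

Let $\bar g$ and $\hat\Omega$ be the sample mean and covariance of $g(X_i,\theta^*)$. Then $\bar g=O_P(n^{-1/2})$, and $\hat\Omega\xrightarrow{P}\operatorname{Var}_{P_*}g(X,\theta^*)$ by uniform integrability. The weights
$$n\pi_i=1-\bar g'\hat\Omega^{-1}\{g(X_i,\theta^*)-\bar g\}$$
are therefore positive and feasible with probability approaching one. They satisfy $\sum_i(n\pi_i-1)^2=O_P(1)$.

On that event, HD solutions exist by compactness. Let $(\hat\theta,\hat\pi)$ be any of them, and put $u_i=\sqrt{n\hat\pi_i}$. Comparison with the weights above gives $\sum_i(u_i-1)^2=O_P(1)$. The Lagrange conditions provide a vector $\beta$ such that
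$$\beta'\tilde g(X_i,\hat\theta)=2(u_i-1)/u_i\quad\text{whenever }u_i>0.$$
Distinguishing $u_i\ge1/2$ from $u_i<1/2$, we get $\{\beta'\tilde g(X_i,\hat\theta)\}^2\wedge1\le16(u_i-1)^2$ for every $i$. Consequently,
$$(\|\beta\|^2\wedge1)\inf_{\|v\|=1,\ \theta\in\Theta}P_n\big[\{v'\tilde g(X,\theta)\}^2\wedge1\big]=O_P(1/n).$$

Under $P_*$, the infimum converges to a positive constant, by the uniform law of large numbers and Assumption 3(iii). The same holds under $Q_n$, because the summands are bounded and the two samples can be coupled to differ in a fraction $o_P(1)$ of the observations. Thus $\beta=O_P(n^{-1/2})$ and $\max_in\hat\pi_i\le1+o_P(1)$, uniformly over HD solutions.

When every HD solution has $\max_in\hat\pi_i\le4$, (6) shows that the two problems have the same solutions. □

## Appendix D. Proof of Theorem 5.1

Put $\delta=\sqrt J$, and regard $w$ and $k=k_s$ as functions of $z=(t-\xi_s)/s$. Then (4) and (5) become
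$$k=w+(z-h)w',\qquad E\,k=E\,w=1,\qquad E[Zk]=E[Zw]=\delta, \tag{D.1}$$
where $h=\{\psi'(w)-\ell_s(\xi_s)\}/(sb_s)$ is nondecreasing on $\{w'>0\}$.

**Step 1: Lower bound.** Let $\nu(dz)=w'(z)\phi(z)\,dz$. Since $\int w'\bar\Phi\le E\,w=1$ and $\phi/\bar\Phi\le1+z_+$,
$$\int\frac{d\nu}{1+z_+}\le1.$$
Let $L=\sqrt{2\log V(J)}$ and $I=[-L,L]$. Let $c\in I$ be the mean of $\nu$ restricted to $I$, with $c=0$ if $\nu(I)=0$. Monotonicity of $h$ gives $\int_Ih\cdot(z-c)\,d\nu\ge0$. Therefore
$$E[k(Z-c)1_I(Z)]\le2L+\int_I(z-c)^2d\nu.$$
The last integral satisfies
$$\int_I(z-c)^2d\nu\le\int_I(z-3L/4)^2d\nu\le\max_{z\in I}\,(1+z_+)(z-3L/4)^2\le\frac{L^3+49L^2}{16}.$$

Outside $I$, we have $|z-c|\le2|z|$, and $E[Z^21\{|Z|>L\}]\le(L+1)e^{-L^2/2}$. By the Cauchy-Schwarz inequality, this region contributes at most $2\sqrt{L+1}$ to $E[k(Z-c)]=\delta-c$. Altogether,
$$\delta\le\frac{L^3+49L^2}{16}+3L+2\sqrt{L+1}\le\frac{(L+17)^3}{16}.$$
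This is the stated inequality.

**Step 2: Construction of the weights.** Fix $\epsilon\in(0,1/2)$, let $\delta\to\infty$, and now define $L$ by $(1-\epsilon)^2L^3=16\delta$. Step 1 suggests concentrating $\nu$ near $x_1=L/4$ and $x_2=L$.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'>0$ on $(0,1)$. Put
$$w_1(z)=(1-\epsilon)\Big\{\frac{2\,\chi(L^2(z-x_1))}{3\,\bar\Phi(x_1)}+\frac{\chi(L^2(z-x_2))}{3\,\bar\Phi(x_2)}\Big\}.$$
Then $E\,w_1\to1-\epsilon$, and $w_1$ equals a constant $M=O(Le^{L^2/2})$ on $[L+1/2,\infty)$. The measure $\nu_1=w_1'\phi\,dz$ has masses asymptotic to $(1-\epsilon)L/6$ near $x_1$ and $(1-\epsilon)L/3$ near $x_2$. Its mean $c$ satisfies
$$c\sim3L/4,\qquad\int(z-c)^2d\nu_1\sim(1-\epsilon)L^3/16. \tag{D.2}$$

We place the remaining mass farther to the right. Let $\tau(x)=x\chi(x)$. For $q\in(0,1]$ and $T\ge L+1$, define
$$u_q(x)=e^{-\tau(x)}\big\{(1-q)(1-\tau(x)/2)_+^4+q\big\},\qquad w(z)=\frac{w_1(z)}{u_q(z-T)}.$$
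The function $u_q$ is positive, nonincreasing and three times continuously differentiable. It equals one on $(-\infty,0]$. On $[1,\infty)$, it is convex and $-u_q'/u_q\ge1$.

The mass $E\,w$ is continuous in $(q,T)$ and strictly decreasing in $q$. It tends to infinity as $q\to0$. At $q=1$, it equals $E\,w_1+O(M\phi(L+1))$, which is less than one for large $\delta$, uniformly in $T$. So a unique $q(T)$ gives $E\,w=1$, and $q(T)$ is continuous.

With this choice, $E[Zw]$ is continuous in $T$. It is at least $T(1-E\,w_1)$, which tends to infinity with $T$. It is at most $T+3$, because $w$ is proportional to $e^z$ beyond $T+2$. Since $\delta>L+4$, some $T\ge L+1$ gives $E[Zw]=\delta$. Fix this $T$.

**Step 3: Construction of the criterion.** On $[T+1,\infty)$, set $h=z+w/w'$, so that $k=w+(z-h)w'$ vanishes there. On this interval $h'=u_qu_q''/(u_q')^2\ge0$, and $h(T+1)\in(T+1,T+2]$. Extend $h$ to a continuously differentiable nondecreasing function on $[T,\infty)$ with $h(T)\ge T$.

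Uniformly in $q$, we then have $|k|\le CM$ on $[T,\infty)$. This half-line therefore contributes $o(1)$ to $E\,k$ and to $E[Zk]$.

On $(-\infty,L+1/2]$, set $h(z)=h_0+h_1z$. The values of $h$ on $[L+1/2,T]$ do not affect $k$, because $w'=0$ there. The requirements $E\,k=1$ and $E[Zk]=\delta$ become
$$(c-h_0-h_1c)\,\nu_1(\mathbb R)=O(1),\qquad(1-h_1)\int(z-c)^2d\nu_1=\delta+O(L),$$
where the right sides do not depend on $(h_0,h_1)$. This linear system has a unique solution. By (D.2), $h_1\to\epsilon$ and $h(c)=c+O(1/L)$. For large $\delta$, it follows that $h_1>0$ and $h(L+1/2)<L<h(T)$. We can thus complete $h$ to a continuously differentiable nondecreasing function on $\mathbb R$.

Define $\psi(x)=\int_0^xh(w^{-1}(y))\,dy$, where $w^{-1}$ is a generalized inverse. This function is convex and not affine, and $\Psi'=hw'$. Both $w$ and $\Psi$ are twice continuously differentiable, and they and their derivatives grow at most exponentially. The function $w$ crosses the level one near $x_1$, with a positive derivative. After translating the argument so that $w(0)=1$, the pair satisfies Assumption 1.

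By construction, (D.1) holds. Hence $s=1$, the solution of (3) is $\ell_s(t_s)=Z$, and $V(J)=E\,k^2$. Finally,
$$|k(z)|\le CL^3\sum_{i=1}^2\frac{1\{z\ge x_i\}}{\bar\Phi(x_i)},$$
so $V(J)\le CL^6/\bar\Phi(L)$. Therefore
$$\log V_*(J)\le(1+o(1))\frac{L^2}2=(1+o(1))(1-\epsilon)^{-4/3}(32J)^{1/3}.$$
Letting $\epsilon\to0$ and using Step 1 completes the proof. □
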